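# Factorized Diffusion Maps with Overlapping Factors: Minimax Rates for Mixing Fields in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Amizadeh, Valizadegan and Hauskrecht showed that a diffusion map is easier to estimate when the variables split into independent blocks. We sharpen their error bounds and extend them to unknown, overlapping factors. We consider densities on the $d$-dimensional torus whose logarithm is a sum of $C^s$ functions, $s>2$, of at most $r$ variables each. We assume an eigengap, polynomial growth of the interaction graph and a uniform log-Sobolev inequality. The last two conditions are automatic for independent blocks of bounded size, and for any factorization in fixed dimension. If $\log(2d)\le n^{(s-2)/(2s+r)}$, the diffusion map can be estimated from $n$ samples with mean squared error $O(n^{-2(s+1)/(2s+r)}+\log(2d)/n)$. The first term becomes $\log n/n$ for $r=2$ and $1/n$ for $r=1$, and the constant does not depend on $d$. For $r\ge2$ we prove a matching lower bound for the first nonconstant eigenfunction. The main step is a dimension-free approximation bound in which a local, negative-order distance replaces the Kullback–Leibler divergence. The results concern sample complexity, and the estimator is not shown to be computationally efficient.

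## 1 Introduction

A diffusion map represents data by the principal eigenfunctions of a diffusion driven by their density. These eigenfunctions reveal clusters and slow variables. For a general smooth density, however, the exponent in their optimal estimation rate tends to zero as the dimension grows [4].

Amizadeh, Valizadegan and Hauskrecht [1] proposed to exploit independence. They approximate the density $p$ by a product $q$ over disjoint blocks and multiply eigenfunctions estimated within the blocks. Their bound on the squared error has two parts. The approximation term is proportional to $D_{KL}(p\|q)$. The estimation term has order $(\log n/n)^{2/(r+8)}$ for given blocks of size $r$.

A chain shows the limits of this approach. Suppose that each variable interacts only with its two neighbors. Every factor is then two-dimensional, but the only exact partition has a single block. Cutting the chain into short pieces typically costs a divergence proportional to $d$. Moreover, the eigenfunctions are not products and may depend on all $d$ variables.

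We show that it is nevertheless the size of the factors that determines the rate. We work with smooth densities on the torus, under the eigengap, graph growth and mixing conditions of Definition 1, and prove three results.

1. **Approximation.** Between two such densities, the diffusion map is Lipschitz in the largest $H^{-2}$ error of a single coordinate of the score. The constant is independent of $d$ (Theorem 1).
2. **Estimation.** With unknown, overlapping factors of size $r$, the mean squared error is at most the optimal rate in dimension $r$ plus a term of order $\log(2d)/n$. This holds for $d$ up to the exponential of a power of $n$ (Theorem 2).
3. **Optimality.** For $r\ge2$, both terms are necessary for the first nonconstant eigenfunction, already for independent blocks (Theorem 3).

For a chain or a grid with pairwise interactions that meets these conditions, the mean squared error is therefore $O(\log(nd)/n)$.

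## 2 Related Work

The estimation bound of [1] applies the analysis of Lee and Wasserman [11] to each block. Zhang, Moscovich and Singer [17] use the product form of eigenfunctions to recover product manifolds. Without structural assumptions, García Trillos, Li and Venkatraman [6] obtained minimax rates in an $H^1$ loss.

The closest result is due to Chaubet and Divol [4]. On a known closed $d$-dimensional manifold with a $C^s$ density, they estimate eigenspaces with unsquared error $n^{-(s+1)/(2s+d)}$ for $d\ge3$, and they prove this optimal. For $d=2$, their upper and lower bounds differ by $\sqrt{\log n}$. The idea that a negative Sobolev norm controls eigenfunctions comes from their work, which also suggests score matching as a direction for study. Applying their theorem to known independent blocks already improves the exponent of [1]. It gives no dimension reduction when the interaction graph is connected.

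For density estimation, rates governed by the interaction order go back to Stone [13]. See also [10, 16]. Such bounds concern the whole density, whose error accumulates over the factors. Cui, Liu and Tong [5] instead bound the errors of low-dimensional marginals by the largest coordinatewise score error, uniformly in $d$. Their examples include strongly log-concave fields on graphs of polynomial growth. We use their Poisson equation argument to compare normalizations of eigenfunctions. MacKay [12] proves persistence of spectral projections on large products in Dobrushin-type norms. Our eigengap is assumed only in $L^2$, so the necessary uniform estimates have to be derived.

Several of our tools are classical. Lemma 1 is a hole-filling argument of the kind used for the decay of bound states. Combining hypercontractivity [7] with finite speed of propagation is the method of Stroock and Zegarliński [14]. Score matching is due to Hyvärinen [8], and Janofsky [9] developed series versions for graphical models.

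## 3 Diffusion Framework

Let $x^{(1)},\dots,x^{(n)}$ be independent samples from a positive density $p$ on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Lebesgue measure is normalized to have mass one. Fix $\beta>0$, write $p\propto e^{-V/\beta}$, and set

$$L=-\Delta-\beta\nabla\log p\cdot\nabla=-\Delta+\nabla V\cdot\nabla,\qquad P_t=e^{-tL}.$$

The continuous-time diffusion operator of [1] is $P_t$ with $\beta=2$.

The operator $L$ is self-adjoint for the probability measure $\mu\propto e^{-V}$. Unmarked norms and inner products refer to $L^2(\mu)$. Let $0=\lambda_1<\lambda_2\le\cdots$ be the eigenvalues, with orthonormal eigenfunctions $\psi_j$. Let $\Pi$ be the projection onto the first $m$ eigenfunctions. A subscript indicates the density when needed. The diffusion map is

$$\Phi^t_p=(e^{-t\lambda_1}\psi_1,\dots,e^{-t\lambda_m}\psi_m)^T.$$

As in [1], we measure error in $L^2(p)$. To allow for signs and repeated eigenvalues, we minimize over orthogonal matrices $R$:

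$$\mathcal E(p,q)=\min_R\ \sup_{t\ge0}\ \|\Phi^t_q-R\,\Phi^t_p\|_{L^2(p)}^2 .$$

The rates are expressed through

$$\epsilon_{n,r}^2=\begin{cases}1/n,&r=1,\\ \log n/n,&r=2,\\ n^{-2(s+1)/(2s+r)},&r\ge3.\end{cases}$$

The upper bound of [4] for eigenspaces is $\epsilon_{n,d}$.

Sobolev norms are $\|f\|_{H^a}^2=\sum_k(1+|k|^2)^a|\hat f(k)|^2$. The norm $\|f\|_{C^\sigma}$ is the maximum of the sup norms of the partial derivatives of order at most $\lfloor\sigma\rfloor$. For noninteger $\sigma$, the maximum also includes the Hölder constants of the top derivatives along single coordinates. Adding unused variables changes neither norm.

## 4 Factorized Diffusion Maps

### 4.1 The Factorized Approximation

Fix $s>2$, $\alpha\ge0$, $B,\Lambda,\gamma>0$, and integers $m\ge2$ and $1\le r\le D$. Constants $c,C$ depend only on these numbers and on $\beta$. **They never depend on $d$ or $n$.**

**Definition 1.** The class $\mathcal P_{d,r}$ consists of the densities with the following four properties.

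- **(A1) Factorization.** $V=\sum_{T\in\mathcal T}V_T(x_T)$, where $\mathcal T$ is a family of distinct subsets of $[d]$, $|T|\le r$ and $\|V_T\|_{C^s}\le B$.
- **(A2) Growth.** Join two coordinates if some $T\in\mathcal T$ contains both. Let $S^k$ be the set of coordinates within graph distance $k$ of $S$. Then $|\{i\}^k|\le Dk^\alpha$ for all $i$ and all $k\ge1$.
- **(A3) Mixing.** For every $S$, every conditional law of $x_S$ given $x_{S^c}$ under $\mu$ satisfies $\operatorname{Ent}(f^2)\le2\Lambda\,\mathbb E|\nabla_Sf|^2$.
- **(A4) Eigengap.** $\lambda_{m+1}-\lambda_m\ge\gamma$.

Each density is taken together with one such family $\mathcal T$. We write $\mathcal N_p(i)=\{i\}^1$ and $\mathcal P_d=\mathcal P_{d,D}$. Section 5 gives examples.

For a product density, Lemma 2 of [1] says that a principal eigenfunction involves only a few blocks. The next two lemmas replace that fact when the factors overlap. The first says that a bounded number of coordinates detects all the principal eigenfunctions.

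**Lemma 1.** *For $p\in\mathcal P_d$ there are a set $S_*$ with $|S_*|\le C$ and functions $g_1,\dots,g_m$ of $x_{S_*}$ such that $\|g_j\|_{C^3}\le C$ and $\Pi g_j=\psi_j$.*

To measure how close a function is to depending on few coordinates, define for $\kappa\ge0$

$$|f|_{\sigma,\kappa}=\inf\Big\{\sum_{\emptyset\ne S\subseteq[d]}|S|^\kappa\|f_S\|_{C^\sigma}\ :\ f=\sum_Sf_S(x_S)\Big\}.$$

Below, $\kappa'$ denotes a sufficiently large number depending on $\kappa$ and the fixed parameters.

**Lemma 2.** *Let $p\in\mathcal P_d$ and $\kappa\ge0$. Then:*

*(a) $|\psi_j|_{3,\kappa}\le C_\kappa$ for $j\le m$.*

*(b) $|(L-z)^{-1}(1-\Pi)f|_{0,\kappa}\le C_\kappa|f|_{1,\kappa'}$ for $0\le z\le\lambda_{m+1}-\gamma/2$, with the inverse taken on the range of $1-\Pi$.*

*(c) $|L^{-1}(f-\mu f)|_{3,\kappa}\le C_\kappa|f|_{2,\kappa'}$, with the inverse taken on functions of mean zero.*

In particular, the principal eigenfunctions are bounded uniformly in $d$. This takes the place of the hypothesis $\sup_{\|f\|_2\le1}\|f\|_\infty<\infty$ in [1], which cannot hold over all of $L^2(p)$.

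### 4.2 Error Analysis

We compare two densities one score coordinate at a time:

$$\rho(p,q)=\max_{i\le d}\|\partial_iV_p-\partial_iV_q\|_{H^{-2}}.$$

**Theorem 1 (Upper bound on the approximation error).** *For all $p,q\in\mathcal P_d$,*

$$\mathcal E(p,q)+\max_{j\le m}|\lambda_{p,j}-\lambda_{q,j}|^2\le C\rho(p,q)^2. \tag{1}$$

*If $j\le m$ and $\lambda_{p,j}$ is simple and at distance at least $\gamma$ from the other eigenvalues, then also $\min_\pm\|\psi_{q,j}\pm\psi_{p,j}\|^2_{L^2(p)}\le C\rho(p,q)^2$. Furthermore, with $p_U,q_U$ denoting marginals,*

$$\rho(p,q)^2\le C\max_{|U|\le2D}D_{KL}(p_U\|q_U)\le C\,D_{KL}(p\|q). \tag{2}$$

On this class, (1) and (2) give the approximation bound of [1] with a dimension-free constant. They also show that only marginals of bounded size need to agree. Small errors in many factors do not add up, even when they make $p$ and $q$ almost mutually singular.

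**Theorem 2 (Upper bound on the total error).** *Let $\mathcal Q\subseteq\mathcal P_{d,r}$ be nonempty, let $n\ge2$, and suppose $\log(2d)\le n^{(s-2)/(2s+r)}$. For every $p\in\mathcal P_d$, the output $\hat q$ of Algorithm 1 satisfies*

$$\mathbb E\,\mathcal E(p,\hat q)\le C\Big(\inf_{q\in\mathcal Q}\rho(p,q)^2+\epsilon_{n,r}^2+\frac{\log(2d)}n\Big). \tag{3}$$

*The same bound holds for $\mathbb E\min_\pm\|\psi_{\hat q,j}\pm\psi_{p,j}\|_{L^2(p)}^2$ when $\lambda_{p,j}$ is separated as in Theorem 1.*

The first term vanishes when $\mathcal Q=\mathcal P_{d,r}$ and $p\in\mathcal P_{d,r}$. For $r\ge3$ the exponent of $n$ in $\epsilon_{n,r}^2$ exceeds $6/(r+4)$ in magnitude, compared with $2/(r+8)$ in [1]. The factors in [1] that grow exponentially with the number of blocks are absent. Relative to [4], the dimension $d$ is replaced by $r$, even for a connected and unknown graph.

**Theorem 3 (Lower bound on the estimation error).** *Let $m=2$, $r\ge2$ and $\Lambda\ge2$, and let $\gamma$ be small enough in terms of the other parameters. For $d\ge r$ and $n\ge\max(C,\log d)$,*

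$$\inf_{\hat\psi}\ \sup_{p\in\mathcal P_{d,r}}\mathbb E\min_\pm\|\hat\psi\pm\psi_{p,2}\|_{L^2(p)}^2\ge c\Big(\epsilon_{n,r}^2+\frac{\log(2d)}n\Big).$$

*This remains true if $p$ is restricted to products of blocks of size at most $r$ for which $\lambda_{p,2}$ is separated as in Theorem 1.*

Overlapping factors are thus estimated at the same minimax rate as independent blocks. The case $d=r=2$ also shows that the logarithm in the upper bound of [4] is necessary for mean squared eigenfunction error on the flat torus.

### 4.3 Finding the Best Factorization

Let $N=\lceil n^{1/(2s+r)}\rceil$. For $U\subseteq[d]$, let $\mathcal F_U$ be the space of real trigonometric polynomials in $x_U$ whose frequencies $k$ satisfy $|k|_\infty\le N$ and have at most $r$ nonzero entries. Write $\mathbb E_n$ for the sample average.

**Algorithm 1.**

1. For each $U$ with $|U|\le2D$ and each $i\in U$, compute
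$$\hat b_{i,U}=\arg\min_{f\in\mathcal F_U}\mathbb E_n[f^2-2\beta\,\partial_if].$$
Use zero if there is no unique minimizer.
2. For $q\in\mathcal Q$, set
$$J(q)=\max_i\ \max_{U\supseteq\mathcal N_q(i),\ |U|\le2D}\|\hat b_{i,U}-\partial_iV_q\|_{H^{-2}}.$$
3. Choose $\hat q\in\mathcal Q$ with $J(\hat q)\le\inf_{\mathcal Q}J+1/n$, and return its diffusion map.

The last choice can be made measurably by searching a countable $\rho$-dense set of candidates for each family $\mathcal T$.

**Lemma 3.** *Under the assumptions of Theorem 2, fix $q\in\mathcal Q$, and let $n\ge C$ and $0\le y\le n^{(s-2)/(2s+r)}$. With probability at least $1-e^{-y}$,*

$$J(q)\le C\Big(\rho(p,q)+\epsilon_{n,r}+\sqrt{(\log(2d)+y)/n}\Big).$$

Any two candidates are both tested on the union of their neighborhoods, so two candidates with small $J$ are close in $\rho$. The graph need not be recovered, and no minimum interaction strength is assumed. If $\mathcal Q$ consists of product densities, (3) is a guarantee for selecting the partition, a step that [1] treats by a greedy heuristic.

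## 5 Examples

We use two standard facts. Log-Sobolev inequalities tensorize, and adding $W$ to the potential multiplies their constant by at most $e^{\operatorname{osc}W}$ [2, Chapter 5].

**Independent blocks.** For disjoint blocks satisfying (A1), condition (A2) holds with $D=r$ and $\alpha=0$. Condition (A3) holds with $\Lambda$ depending only on $B$. Only the eigengap remains, as in [1].

**Fixed dimension.** If constants may depend on $d$, then (A2) and (A3) hold for every factorization, however strong the interactions. For pairwise interactions on the complete graph, with an eigengap, Theorem 2 gives $\log n/n$. The unstructured rate for $d\ge3$ is $n^{-2(s+1)/(2s+d)}$.

**Two clusters coupled to a large field.** Take a finite-range field on a lattice box, in the coordinates $2,\dots,d$. Under the Dobrushin–Shlosman mixing condition, and in particular for weak interactions, it satisfies (A3) uniformly in the box [14]. Add a coordinate with potential $\tau\cos2x_1$, which has two wells. As $\tau\to\infty$, the product system has $\lambda_2\to0$, while $\lambda_3$ stays bounded below uniformly in $d$.

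Now couple $x_1$ to the field by one smooth pair potential bounded by one. By the min–max principle, each eigenvalue changes by a factor of at most $e^2$. For a fixed large $\tau$, all four conditions hold uniformly in $d$, and the graph can be connected.

## 6 Conclusions

Under (A1)–(A4), the cost of estimating a diffusion map is set by the size of the factors, and the dimension enters through an additive term of order $\log(2d)/n$. The reason is that an eigengap forces the principal eigenfunctions of a mixing field to concentrate on few coordinates.

The analysis is restricted to the torus, and Theorem 1 requires both densities to satisfy the assumptions. Algorithm 1 uses the class parameters, and we give no efficient implementation of its last step. The dependence of the constants on $\gamma$, $\Lambda$ and $D$ has not been optimized.

## Appendix: Proofs

### A.1 Preliminary bounds

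Each coordinate belongs to at most $2^D$ factors. Hence $\partial_iV$ depends only on the coordinates in $\mathcal N_p(i)$, and

$$\|\partial_iV\|_{C^{s-1}}\le C,\qquad \|\nabla^2V\|_{op}\le C.$$

The conditional densities of $x_S$ given $x_{S^c}$, under both $p$ and $\mu$, lie between $e^{-C|S|}$ and $e^{C|S|}$. So do the marginal densities. Partial derivatives of $p$ of order at most two are bounded by $Cp$, which gives $\|p_U\|_{C^2}\le C$ for $|U|\le3D$.

Write $E_Sf=\mathbb E_\mu[f\mid x_{S^c}]$. Condition (A3) implies the Poincaré inequality with constant $\Lambda$ for each conditional law. Thus

$$\|f-E_Sf\|^2\le\Lambda\sum_{i\in S}\|\partial_if\|^2. \tag{4}$$

In particular, $\lambda_2\ge1/\Lambda$. Testing on functions of $x_1$ gives $\lambda_{m+1}\le C$. Differentiating the conditional density gives, for $l\notin S$,

$$\partial_lE_Sf=E_S\partial_lf-E_S\big[(f-E_Sf)\,\partial_lV\big]. \tag{5}$$

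Let $G=(1-\Delta)^{-1}=\int_0^\infty e^{-t}e^{t\Delta}dt$. This operator introduces no new variables into a function. For $0\le\sigma\le\sigma'\le3$, the usual heat estimate

$$\|e^{t\Delta}f\|_{C^{\sigma'}}\le C(t\wedge1)^{-(\sigma'-\sigma)/2}\|f\|_{C^\sigma}$$

holds uniformly in $d$. Indeed, each quantity in the left-hand norm involves at most three coordinates, and heat flow in the other coordinates is a contraction. Therefore $G:C^\sigma\to C^{\sigma'}$ has norm at most $C$ whenever $\sigma'-\sigma<2$.

For $0\le z\le C$, define $Ku=G((1+z)u-\nabla V\cdot\nabla u)$, so that

$$L-z=(1-\Delta)(1-K). \tag{6}$$

If $u$ depends only on $x_S$, then

$$Ku=G\Big[\Big(1+z+\sum_{i\in S}\partial_i^2V\Big)u\Big]-\sum_{i\in S}\partial_iG(u\,\partial_iV). \tag{7}$$

This function depends only on the coordinates in $S^1$, and $|S^1|\le D|S|$. We obtain

$$\|Ku\|_{C^{\sigma+1/2}}\le C|S|\,\|u\|_{C^\sigma},\qquad \sigma\in\{0,\tfrac12,1,\tfrac32,2,\tfrac52\}. \tag{8}$$

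For $\sigma<1$ this follows from (7). For $\sigma\ge1$ it follows from the definition of $K$, because $\partial_iV\,\partial_iu\in C^{\min(\sigma,s)-1}$ and $s>2$.

### A.2 Proof of Lemma 1

Put $e(S)=\sum_{j\le m}\sum_{i\in S}\|\partial_i\psi_j\|^2$, so that $e([d])=\sum_{j\le m}\lambda_j\le C$. Call $S$ *light* if $e(S)\le\gamma/(2\Lambda\lambda_{m+1})$.

Suppose that $S$ is light and $E_Sf=0$. Then $\langle f,\psi_j\rangle=\langle f,\psi_j-E_S\psi_j\rangle$, and (4) gives $\|\Pi f\|^2\le\Lambda e(S)\|f\|^2$. It follows that $\|\nabla f\|^2\ge(\lambda_{m+1}-\gamma/2)\|f\|^2$, and hence

$$\|\nabla f\|^2-\lambda_m\|f\|^2\ge c(\|\nabla f\|^2+\|f\|^2). \tag{9}$$

**Growth across light balls.** Fix $i$ and $j\le m$, and write $\psi=\psi_j$, $S_k=\{i\}^k$ and $E_k=E_{S_k}$. Set

$$f_k=\psi-E_k\psi,\qquad a_k=\|f_k\|^2,\qquad b_k=\sum_{l\in S_k}\|\partial_l\psi\|^2.$$

Both sequences are nondecreasing, and $\|\nabla f_k\|^2\ge b_k$.

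For $k\ge1$ and $l\notin S_k$, let $c_l=E_k[f_k\partial_lV]$. By (5), $E_k\partial_lf_k=c_l$ and $\partial_lE_k\psi=E_k\partial_l\psi-c_l$. The eigenvalue equation gives $\langle\nabla f_k,\nabla\psi\rangle=\lambda_ja_k$. Consequently,

$$\|\nabla f_k\|^2-\lambda_ja_k=-\langle\nabla f_k,\nabla E_k\psi\rangle=\sum_{l\notin S_k}\langle c_l,c_l-\partial_l\psi\rangle. \tag{10}$$

If $l\notin S_{k+1}$, then $\partial_lV$ does not involve $x_{S_k}$, so $c_l=0$. For every $l\notin S_k$, the function $\partial_lV$ does not involve $x_{S_{k-1}}$, so

$$c_l=E_k[(E_{k-1}\psi-E_k\psi)\,\partial_lV].$$

For any unit vector $\xi$, the conditional Poincaré inequality bounds the conditional variance of $\sum_l\xi_l\partial_lV$ by $\Lambda\sup\|\nabla^2V\|_{op}^2$. Cauchy–Schwarz and a supremum over $\xi$ then give, pointwise,

$$\sum_{l\notin S_k}c_l^2\le C\,E_k[(E_{k-1}\psi-E_k\psi)^2].$$

Integrating yields $\sum_l\|c_l\|^2\le C(a_k-a_{k-1})$.

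Let $y_k=a_k+b_k$. If $S_k$ is light, (9) and (10) imply

$$y_{k-1}\le y_k\le C(a_k-a_{k-1}+b_{k+1}-b_k)\le C(y_{k+1}-y_{k-1}).$$

Thus $y_{k+1}\ge(1+c)y_{k-1}$. Also $y_0\ge\|\partial_i\psi\|^2$, and $y_{2k}\le(1+\Lambda)b_{2k}$ by (4). Subsets of light sets are light. Iterating and summing over $j$ therefore gives

$$e(\{i\})\le Ce^{-ck}\,e(\{i\}^{2k})\quad\text{whenever }\{i\}^{2k}\text{ is light}. \tag{11}$$

**Choice of $S_*$.** Let $S_*$ consist of the coordinates $i$ for which $\{i\}^{2k}$ is not light. By (A2), $\sum_ie(\{i\}^{2k})\le Ck^\alpha$. Hence $|S_*|\le Ck^\alpha$, and (11) gives $e(S_*^c)\le Ck^\alpha e^{-ck}$. Fix a constant $k$ for which the last bound is at most $1/(2\Lambda)$.

Let $\bar\psi_j=\mathbb E_\mu[\psi_j\mid x_{S_*}]$. By (4), the matrix with entries $\langle\bar\psi_j,\psi_l\rangle=\langle\bar\psi_j,\bar\psi_l\rangle$, $j,l\le m$, is at least $\frac12I$. By (5) and the marginal bounds, $\|\bar\psi_j\|_{H^1}\le C$.

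Fourier truncation at a constant degree therefore approximates each $\bar\psi_j$ to within $1/(4m)$ in $L^2(\mu)$. The truncations have bounded $C^3$ norm, and their matrix of inner products with the $\psi_l$ has an inverse of norm at most 4. Applying that inverse to the truncations gives the $g_j$. ∎

### A.3 Proof of Lemma 2

Write $\lambda=\lambda_{m+1}$. We first show that if $f$ depends only on $x_S$, $\|f\|_{C^1}\le1$ and $\Pi f=0$, then

$$|P_tf|_{0,\kappa}\le C_\kappa\big(|S|(1+t)\big)^{C_\kappa}e^{-\lambda t}. \tag{12}$$

**Propagation.** Differentiating the evolution equation gives

$$\partial_iP_tf=P_t\partial_if-\int_0^tP_{t-u}\sum_l(\partial_{il}V)\,\partial_lP_uf\,du.$$

The semigroup contracts the sup norm, and only neighbors of $i$ occur in the sum. Gronwall's inequality gives a constant $C_0$ such that, for every $k$,

$$\sum_ie^{\min(k,\operatorname{dist}(i,S))}\|\partial_iP_tf\|_\infty\le|S|e^{C_0t}. \tag{13}$$

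**Uniform decay.** Take $k=\lceil(C_0+\lambda)t\rceil+1$ and $\nu=2+k|S^k|$. By (A2), $\nu\le C|S|(1+t)^{\alpha+1}$. Let $x^*$ maximize $|P_tf|$, and consider the set where $|x_i-x_i^*|\le e^{-k}$ for all $i\in S^k$. Its $\mu$-measure is at least $e^{-C\nu}$. On this set, (13) shows that $P_tf$ differs from $P_tf(x^*)$ by at most $5|S|e^{-\lambda t}$. Hence

$$\|P_tf\|_\infty\le C\|P_tf\|_{L^\nu(\mu)}+5|S|e^{-\lambda t}.$$

By Gross's theorem [7], condition (A3) makes $P_\tau$ a contraction from $L^2(\mu)$ to $L^\nu(\mu)$ for $\tau=\frac\Lambda2\log\nu$. Since $\Pi f=0$, for $t\ge\tau$ we get $\|P_tf\|_{L^\nu(\mu)}\le e^{-\lambda(t-\tau)}$. For $t<\tau$ the same inequality holds because $\|f\|_\infty\le1$. Therefore

$$\|P_tf\|_\infty\le C(|S|(1+t))^Ce^{-\lambda t}.$$

Let $u_l$ be $P_tf$ with the coordinates outside $S^l$ set to zero. By (13),

$$P_tf=u_k+\sum_{l\ge k}(u_{l+1}-u_l),\qquad \|u_{l+1}-u_l\|_\infty\le\pi|S|e^{-\lambda t}e^{k-l}.$$

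Since $|S^l|\le D|S|l^\alpha$, this decomposition proves (12).

**Eigenfunctions and resolvents.** The function $(L-\lambda_j)g_j$ depends on a bounded number of coordinates, has bounded $C^1$ norm, and is annihilated by $\Pi$. Since $\Pi(g_j-\psi_j)=0$, the spectral theorem gives

$$P_t(g_j-\psi_j)=\int_0^\infty e^{\lambda_ju}P_{t+u}(L-\lambda_j)g_j\,du.$$

By (12) and (A4), the $|\cdot|_{0,\kappa}$ norm of this function is at most $C_\kappa(1+t)^{C_\kappa}e^{-\lambda t}$. Taking $t=0$ gives $|\psi_j|_{0,\kappa}\le C_\kappa$.

For any $C^1$ function $f$ of $x_S$, write

$$(1-\Pi)f=\Big(f-\sum_{j\le m}\langle f,\psi_j\rangle g_j\Big)+\sum_{j\le m}\langle f,\psi_j\rangle(g_j-\psi_j).$$

The first bracket depends only on $S\cup S_*$ and is annihilated by $\Pi$, so (12) applies to it. The second sum has just been treated. Summing over a decomposition of a general $f$, we get

$$|P_t(1-\Pi)f|_{0,\kappa}\le C_\kappa(1+t)^{C_\kappa}e^{-\lambda t}|f|_{1,\kappa'}.$$

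Integration against $e^{zt}dt$ proves (b).

The proof of (12) also applies to functions of mean zero, with $\lambda_2\ge1/\Lambda$ in place of $\lambda$. Hence $v=L^{-1}(f-\mu f)$ satisfies $|v|_{0,\kappa}\le C_\kappa|f|_{1,\kappa'}$.

**Regularity.** By (8), $|K^6u|_{3,\kappa}\le C_\kappa|u|_{0,\kappa+6}$ and $|Ku|_{3,\kappa}\le C_\kappa|u|_{3,\kappa+1}$. With $z=\lambda_j$, identity (6) gives $\psi_j=K^6\psi_j$, which proves (a). With $z=0$, it gives $v=\sum_{l<6}K^lG(f-\mu f)+K^6v$, which proves (c). ∎

### A.4 Proof of Theorem 1

Unmarked objects belong to $p$, objects with a tilde belong to $q$, and $\rho=\rho(p,q)$. The coefficients of $L-\tilde L$ are of size $\rho$ only in a weak norm. The following lemma removes a corrector and leaves a remainder of size $\rho$ in a strong norm.

**Lemma 4.** *For $0\le z\le C$ and $f\in C^3$, and for each $\kappa\ge0$, one can write $(L-\tilde L)f=(L-z)u+h$ with $u\in C^2$ and*

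$$\|u\|_{L^2(p)}+\|u\|_{L^2(\mu)}+|h|_{1,\kappa}\le C_\kappa\,\rho\,|f|_{3,\kappa'}.$$

*Proof.* By linearity, it suffices to treat a function $f$ of $x_S$ with $\|f\|_{C^3}\le1$, provided that all losses are polynomial in $|S|$. Then $(L-\tilde L)f$ is a sum of $|S|$ terms $bw$, where $b=\partial_i(V-\tilde V)$ and $w=\partial_if$. Consider one such term.

The function $b$ depends only on $U=\mathcal N_p(i)\cup\mathcal N_q(i)$, and $|U|\le2D$. Define

$$[u]_\nu=\Big\|\sup_{x_{U^c}}|u|\Big\|_{L^\nu(\mathbb T^U)}.$$

The marginal bounds give $\|u\|_{L^2(p)}+\|u\|_{L^2(\mu)}\le C[u]_2$.

The heat kernel is a product over coordinates. Apply Young's inequality in the coordinates of $U$, and use the $L^1$ norms of the kernel and its derivative in the others. For every coordinate $l$, and whenever $0\le1/\nu-1/\nu'\le1/(2|U|)$, this gives

$$[e^{t\Delta}u]_{\nu'}+[\partial_le^{t\Delta}u]_{\nu'}\le C(t\wedge1)^{-3/4}[u]_\nu.$$

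Thus $G$ and $\partial_lG$ are bounded from $[\cdot]_\nu$ to $[\cdot]_{\nu'}$. By (7), so is $K$, with norm at most $C$ times the number of variables in its argument.

Let $\zeta=Gb$. It depends only on $x_U$, and $[\zeta]_2=\|b\|_{H^{-2}}\le\rho$. The product rule gives

$$u_0:=G(bw)=\zeta w+2G\operatorname{div}(\zeta\nabla w)-G(\zeta\Delta w).$$

Hence $[u_0]_2\le C|S|\rho$. Also $u_0\in C^2$, because $bw\in C^1$.

Applying $K$ a total of $|U|$ times raises the exponent from $2$ to $\infty$. By (8), six further applications reach $C^3$. Set $l_0=|U|+6$. All these iterates depend on at most $C|S|$ variables, and

$$\max_{l<l_0}[K^lu_0]_2+\|K^{l_0}u_0\|_{C^3}\le C|S|^C\rho.$$

Take $u=\sum_{l<l_0}K^lu_0$ and $h=(1-\Delta)K^{l_0}u_0$. By (6), $bw=(L-z)u+h$, and both functions have the required bounds. ∎

We now prove the theorem. By Lemma 2(a), the errors in its statement are bounded by $C$. We may therefore assume that $\rho$ is smaller than a suitable constant.

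**Normalization.** For $a,b\le m$, let $f=\tilde\psi_a\tilde\psi_b$. Lemma 2(a), the product rule and $|S\cup S'|\le2|S||S'|$ give $|f|_{3,\kappa}\le C_\kappa$ for every $\kappa$. By Lemma 2(c) for $q$, we have $f-\delta_{ab}=\tilde Lv$ with $|v|_{3,\kappa}\le C_\kappa$.

Apply Lemma 4 to $v$ with $z=0$. Since $\mu(Lv)=\mu(Lu)=0$,

$$\langle\tilde\psi_a,\tilde\psi_b\rangle-\delta_{ab}=-\mu\big((L-\tilde L)v\big)=-\mu(h)=O(\rho). \tag{14}$$

**Eigenvalues.** Apply Lemma 4 to $\tilde\psi_a$ with $z=\tilde\lambda_a$, obtaining $u_a$ and $h_a$. Take $\kappa$ large enough that Lemma 2(b) gives a sup norm bound in terms of $|\cdot|_{1,\kappa}$. Put $\phi_a=\tilde\psi_a-u_a$. Then

$$(L-\tilde\lambda_a)\phi_a=h_a,\qquad |h_a|_{1,\kappa}\le C\rho, \tag{15}$$

and $\phi_a-\tilde\psi_a=O(\rho)$ in both $L^2(p)$ and $L^2(\mu)$. By (14) and (15),

$$\langle\phi_a,\phi_b\rangle=\delta_{ab}+O(\rho),\qquad \langle\phi_a,L\phi_b\rangle=\tilde\lambda_a\delta_{ab}+O(\rho).$$

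The min–max principle gives $\lambda_j\le\tilde\lambda_j+C\rho$ for $j\le m$. Exchanging $p$ and $q$ yields $|\lambda_j-\tilde\lambda_j|\le C\rho$. In particular, $\tilde\lambda_m\le\lambda_{m+1}-\gamma/2$.

**Eigenfunctions.** Lemma 2(b) and (15) now give $\|(1-\Pi)\phi_a\|_\infty\le C\rho$. Put $M_{aj}=\langle\phi_a,\psi_j\rangle$ for $a,j\le m$. We have

$$\Big\|\tilde\psi_a-\sum_jM_{aj}\psi_j\Big\|_{L^2(p)}\le C\rho,\qquad MM^T=I+O(\rho),\qquad(\lambda_j-\tilde\lambda_a)M_{aj}=O(\rho). \tag{16}$$

The last relation comes from pairing (15) with $\psi_j$. By polar decomposition, $M=R+O(\rho)$ for an orthogonal matrix $R$.

For $0\le x<y$ we have $\sup_{t\ge0}|e^{-tx}-e^{-ty}|\le(y-x)/y$. All nonzero eigenvalues are at least $1/\Lambda$. Hence $(e^{-t\tilde\lambda_a}-e^{-t\lambda_j})M_{aj}=O(\rho)$ uniformly in $t$. Together with (16) and $\|\psi_j\|_\infty\le C$, this proves (1).

If $\lambda_j$ is separated, (16) gives $M_{jl}=O(\rho)$ for $l\ne j$, and then $M_{jj}=\pm1+O(\rho)$. This proves the bound for a single eigenfunction.

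**Comparison with divergence.** For $U=\mathcal N_p(i)\cup\mathcal N_q(i)$, we have $\partial_i(V-\tilde V)=\beta\,\partial_i\log(q_U/p_U)$. Both marginals are bounded above and below, so

$$\|\partial_i(V-\tilde V)\|_{H^{-2}}^2\le C\int\log^2(q_U/p_U)\le C\int(\sqrt{p_U}-\sqrt{q_U})^2\le C\,D_{KL}(p_U\|q_U).$$

Marginalization decreases divergence, which completes (2). ∎

### A.5 Proof of Lemma 3

We use two concentration inequalities for i.i.d. samples, each with a universal constant $C$.

- **Bousquet's inequality [3].** Let $Z=\sup_g|(\mathbb E_n-\mathbb E)g|$ over a separable class with $\|g\|_\infty\le M$ and $\operatorname{Var}g\le v$. With probability at least $1-e^{-x}$, $Z\le C(\mathbb EZ+\sqrt{vx/n}+Mx/n)$.
- **Matrix Bernstein inequality [15].** Let $\varphi\in\mathbb R^k$ satisfy $|\varphi|^2\le M$, and let $\Gamma=\mathbb E\varphi\varphi^T$. With probability at least $1-2ke^{-x}$, $\|\mathbb E_n\varphi\varphi^T-\Gamma\|_{op}\le C(\sqrt{M\|\Gamma\|_{op}x/n}+Mx/n)$.

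Put $\ell=\log(2d)+y$, so that $\ell\le2N^{s-2}$. There are at most $(2d)^{2D+1}$ pairs $(i,U)$. It therefore suffices to treat one pair with $U\supseteq\mathcal N_q(i)$, with failure probability $e^{-C\ell}$ for a large constant $C$. Note that $\dim\mathcal F_U\le CN^r$.

Let $b_N$ be a tensor de la Vallée Poussin approximation of $b=\partial_iV_q$ that retains the frequencies $|k|_\infty\le N/2$ and removes those with $|k|_\infty>N$. By (A1), $b_N\in\mathcal F_U$. Jackson's estimate gives $\|b-b_N\|_\infty\le CN^{1-s}$. Hence

$$\|b_N\|_\infty\le C,\qquad\|b-b_N\|_{H^{-2}}\le CN^{-s-1}\le C\epsilon_{n,r}.$$

Define operators $\Gamma,\hat\Gamma$ on $\mathcal F_U$, and an element $\xi\in\mathcal F_U$, by

$$\int g\,\Gamma f=\mathbb E_p[fg],\qquad\int g\,\hat\Gamma f=\mathbb E_n[fg],\qquad\int\xi f=\mathbb E_n[\beta\partial_if-b_Nf].$$

When $\hat\Gamma$ is invertible, the normal equations give $\hat b_{i,U}-b_N=\hat\Gamma^{-1}\xi$.

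**The inverse.** Let $Q$ be the Fourier projection onto $\mathcal F_U$. Then $\Gamma f=Q(p_Uf)$, and $\Gamma^{-1}$ is bounded on $L^2(dx)$ because $p_U\ge c$. Since $Q$ commutes with derivatives,

$$\Gamma\partial_lf=\partial_l\Gamma f-Q(f\,\partial_lp_U).$$

This identity gives $\|f\|_{H^1}\le C\|\Gamma f\|_{H^1}$. Differentiating once more and using $\|p_U\|_{C^2}\le C$ gives the same bound in $H^2$. By symmetry and duality, $\Gamma^{-1}$ is bounded on $H^{-2}$.

Matrix Bernstein bounds the $L^2$ operator norm of $\hat\Gamma-\Gamma$ by

$$C\sqrt{N^r(\ell+\log N)/n}\le CN^{-1-s/2}.$$

Its $H^{-2}$ operator norm is then at most $CN^{1-s/2}$, which tends to zero. For $n\ge C$, a Neumann series shows that $\hat\Gamma^{-1}$ exists and is bounded on $H^{-2}$.

**The mean of $\xi$.** Let $U'=U\cup\mathcal N_p(i)$. Integration by parts gives

$$\int f\,\mathbb E\xi=\int(\partial_iV_p-b_N)\,f\,p_{U'}.$$

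Since $\|fp_{U'}\|_{H^2}\le C\|f\|_{H^2}$, we obtain $\|\mathbb E\xi\|_{H^{-2}}\le C(\rho(p,q)+\epsilon_{n,r})$.

**The fluctuation of $\xi$.** Let $\Sigma=\sum_k(1+|k|^2)^{-1}$, summed over the frequencies of $\mathcal F_U$. This is $O(1)$ for $r=1$, $O(\log N)$ for $r=2$, and $O(N^{r-2})$ for $r\ge3$. Summing the variances of the Fourier coefficients gives

$$\mathbb E\|\xi-\mathbb E\xi\|_{H^{-2}}^2\le C\Sigma/n\le C\epsilon_{n,r}^2.$$

For $f\in\mathcal F_U$ with $\|f\|_{H^2}\le1$, the function $\beta\partial_if-b_Nf$ has variance at most $C$ and sup norm at most $C\sqrt\Sigma$. Bousquet's inequality and $\Sigma\ell\le Cn$ give

$$\|\xi-\mathbb E\xi\|_{H^{-2}}\le C(\epsilon_{n,r}+\sqrt{\ell/n}).$$

Combining these three estimates with the bound on $b-b_N$ proves the lemma. ∎

### A.6 Proof of Theorem 2

Since $\rho\le C$ on $\mathcal P_d$, Theorem 1 covers bounded $n$. For larger $n$, fix $q\in\mathcal Q$. For every $i$, the set $\mathcal N_q(i)\cup\mathcal N_{\hat q}(i)$ occurs in both $J(q)$ and $J(\hat q)$. Therefore

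$$\rho(p,\hat q)\le\rho(p,q)+J(q)+J(\hat q)\le\rho(p,q)+2J(q)+1/n.$$

Integrate the tail bound of Lemma 3 over its range of $y$. The remaining event has probability at most $\exp(-n^{(s-2)/(2s+r)})\le C/n$, and on it we use $\rho\le C$. This gives

$$\mathbb E\rho(p,\hat q)^2\le C\big(\rho(p,q)^2+\epsilon_{n,r}^2+\log(2d)/n\big).$$

Apply Theorem 1 to $p$ and $\hat q$, and take the infimum over $q$. ∎

### A.7 Proof of Theorem 3

**The base model.** Consider $V=\tau\cos2x_1+W$, where $W$ depends on $x_1$ and at most $r-1$ other coordinates. We take $\tau>0$ small, and then $\|W\|_{C^s}$ much smaller than $\tau$.

For $W=0$, the operator in $x_1$ is $-\partial^2-2\tau\sin(2x_1)\partial$, which preserves parity. First-order perturbation splits the eigenvalue 1 into $1-\tau+O(\tau^2)$ in the odd sector and $1+\tau+O(\tau^2)$ in the even sector. Each uniform coordinate has first nonzero eigenvalue 1.

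By min–max, for small $W$ we therefore have $\frac12\le\lambda_2<1$ and $\lambda_3-\lambda_2\ge\tau/2$. The density has one block of size at most $r$ and is uniform in the other coordinates. The uniform law satisfies (A3) with constant 1, so this density belongs to $\mathcal P_{d,r}$ when $\gamma\le\tau/2$. It is also bounded above and below, so we may measure the loss in $L^2(dx)$.

Write $(\lambda_W,\psi_W)$ for the second eigenpair. Since $\lambda_W<1$, the function $\psi_W$ depends only on the block. Schauder estimates bound it in $C^{3+\theta}(\mathbb T^r)$ for some $\theta>0$. By compactness and simplicity, for any $\delta>0$ our choices can ensure that, with the appropriate sign,

$$\|\psi_W-\sqrt2\sin x_1\|_{C^3}\le\delta.$$

**An inverse inequality.** Let $Z=W-W'$ be the difference of two such perturbations. Suppose that

$$\int Z\,dx_2\cdots dx_d=0\ \text{ for all }x_1,\qquad\|\cos x_1\,\partial_1Z\|_{H^{-2}}\ge c_0\|Z\|_{H^{-1}}. \tag{17}$$

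With $a=\lambda_{W'}-\lambda_W$, the eigenvalue equations give

$$(L_W-\lambda_W)(\psi_{W'}-\psi_W)=\nabla Z\cdot\nabla\psi_{W'}+a\psi_{W'}.$$

At most $2r$ variables are involved. The $H^{-2}$ norm of the left side is at most $C\|\psi_{W'}-\psi_W\|_{L^2}$. The right side equals

$$\sqrt2(\cos x_1\,\partial_1Z+a\sin x_1)$$

up to an $H^{-2}$ error of $C\delta(\|Z\|_{H^{-1}}+|a|)$, because $C^2$ functions are multipliers on $H^{-2}$. By (17), the two displayed terms are orthogonal in $H^{-2}$. For $\delta$ small in terms of $c_0$, the error is absorbed, and

$$\|\psi_W-\psi_{W'}\|_{L^2}\ge c\|W-W'\|_{H^{-1}}.$$

Also $\|\psi_W+\psi_{W'}\|_{L^2}\ge1$. Now take a finite family whose differences satisfy (17). Choosing the nearest $\pm\psi_W$ turns any estimator $\hat\psi$ into an estimator $\hat W$ with

$$\|\hat W-W\|_{H^{-1}}\le C\min_\pm\|\hat\psi\pm\psi_W\|_{L^2}.$$

It remains to bound the risk of $\hat W$ from below. The divergence between two $n$-sample laws is at most $Cn\|W-W'\|_{L^2}^2$. In each family below, $\|W\|_{C^s}\le C\eta$, and $c_0$ does not depend on $\eta$ or $\tau$. We can thus choose the small constant $\eta$ last.

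**The term $\log d/n$.** Take

$$W_j=\eta\sqrt{\log d/n}\,\cos(3x_1+x_j),\qquad 2\le j\le d.$$

Their differences satisfy (17) by direct Fourier expansion. The squared $H^{-1}$ distances have order $\eta^2\log d/n$, and the divergences are at most $C\eta^2\log d$. Fano's inequality gives the claim for $d\ge5$. For smaller $d$, this term is dominated by $\epsilon_{n,r}^2$.

**The term $\epsilon_{n,2}^2$.** Take

$$W_\omega=\eta n^{-1/2}\sum_k\omega_k\cos(k_1x_1+k_2x_2),\qquad\omega_k=\pm1,$$

where $1\le k_2\le k_1\le n^{1/(2s+4)}$ and $3\mid k_1$. Multiplication by $\cos x_1$ shifts frequencies by $\pm e_1$, and no two shifted frequencies coincide. Since $|k_1|\ge|k|/2$, condition (17) holds.

Changing one sign costs divergence at most $C\eta^2$. Sign $k$ contributes an amount of order $\eta^2/(n|k|^2)$ to the squared $H^{-1}$ distance. Assouad's lemma gives risk at least $cn^{-1}\sum_k|k|^{-2}\ge c\log n/n$.

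**The term $\epsilon_{n,r}^2$ for $r\ge3$.** Let $h=n^{-1/(2s+r)}$, and let $\chi\ne0$ be smooth and compactly supported in $\mathbb R^r$. Take

$$W_\omega=\eta h^s\sum_k\omega_k(\partial_2\chi)\big((x_{[r]}-y_k)/h\big),\qquad\omega_k=\pm1,$$

with of order $h^{-r}$ disjoint supports inside $\{\cos x_1\ge\frac12\}$.

Suppose that two sign vectors differ in $H$ places, and put $v=\eta(Hh^r)^{1/2}$. The difference $Z$ of the perturbations is the $x_2$-derivative of a function with $L^2$ norm $O(h^{s+1}v)$. Hence it satisfies the first part of (17), and $\|Z\|_{H^{-1}}\le Ch^{s+1}v$. Testing against $\partial_1Z$ gives

$$C\|Z\|_{H^{-1}}\ge\|\cos x_1\,\partial_1Z\|_{H^{-2}}\ge\frac{\|\partial_1Z\|_{L^2}^2}{2\|\partial_1Z\|_{H^2}}\ge ch^{s+1}v.$$

So (17) holds, and $\|Z\|_{H^{-1}}^2$ has order $\eta^2Hh^{2s+2+r}$. Changing one sign costs divergence at most $Cn\eta^2h^{2s+r}=C\eta^2$. Assouad's lemma gives risk at least $ch^{2s+2}=c\epsilon_{n,r}^2$.

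For each $r\ge2$, the larger of the two lower bounds is at least half their sum. ∎
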